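# The Trend Filtering Path: Exponential in General, Quasi-Polynomial for Small Integer Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case size of the regularization path of trend filtering on $n$ evenly spaced inputs, for every order $k\ge1$. For order zero the path has at most $n$ linear pieces. For higher orders it was not known whether the number of pieces is polynomial. We show that it can be $2^{\Omega(n)}$, and that this requires responses of high precision: integer responses of magnitude at most $B$ give at most $B\cdot n^{O(\log^2n)}$ pieces. Moreover, polynomially bounded integers can give $n^{\Omega(\log n)}$ pieces, so the worst case for such data is quasi-polynomial and not polynomial. The case $k=1$ gives the same bounds for the weight decay path of a univariate ReLU network.

## 1 Introduction

Trend filtering is a standard method of nonparametric regression [9, 17, 18]. It fits a sequence by least squares, with an $\ell_1$ penalty on differences of order $k+1$. The fit is a piecewise polynomial of degree $k$ whose knots are chosen by the data. As the penalty parameter $\lambda$ varies, the fit moves along a piecewise linear path.

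A suitable $\lambda$ is rarely known in advance, so one often computes the whole path and then selects a point on it. The dual path algorithm [19] does this one piece at a time, and each step can be implemented efficiently [1]. The total cost is therefore governed by the number of pieces.

For $k=0$, a knot that has disappeared never returns, so there are at most $n$ pieces [5, 7, 19]. For $k\ge1$, knots can return. To our knowledge, the only worst-case upper bound was the general lasso bound $(3^{n-k-1}+1)/2$ [12], and no superpolynomial lower bound was known. Existing exponential examples are obtained by choosing the design matrix. In trend filtering the design and the penalty are fixed, and only the responses can be chosen.

### 1.1 Our contribution

Fix $k\ge1$, and let $K(y)$ be the number of linear pieces for the response vector $y$. We prove three bounds.

- Every $y\in\mathbb Z^n$ with $\|y\|_\infty\le B$ has $K(y)\le B\cdot n^{O(\log^2n)}$ (Theorem 1).
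- Some $y$ with $O(n)$-bit integer entries has $K(y)\ge2^{\lfloor(n-2k-2)/(k+3)\rfloor}$ (Theorem 2).
- Some $y\in\mathbb Z^n$ with $\|y\|_\infty\le n^{O(1)}$ has $K(y)\ge n^{\Omega(\log n)}$ (Theorem 3).

Thus the worst case is $2^{\Theta(n)}$ for real responses, and $2^{\Theta(b)}$ for $b$-bit responses whenever $\log^3n\le b\le n$. For polynomially bounded responses it is quasi-polynomial, with a factor $\log n$ between the exponents of our two bounds.

The upper bound uses integrality to show that a nearly degenerate part of the problem is exactly degenerate. A count of sign changes then shows that such a part has few knot patterns. The lower bounds chain together copies of a three-coordinate block that doubles the number of patterns. For small integer data, the very small offsets that these blocks need are produced by knots whose spacings are determined by primes.

### 1.2 Related work

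Exponential paths were constructed for support vector machines by Gärtner et al. [6] and for the lasso by Mairal and Yu [12]. These examples, like Murty's for linear complementarity [13], multiply the number of pieces at each of a sequence of separated scales. Theorem 2 follows the same principle with a prescribed matrix.

Bento et al. [2] showed that the worst case for order zero with a weighted penalty is $\Theta(n^2)$. Polynomial smoothed bounds are known for the lasso [11, 16]. They perturb the design matrix, and so do not apply here.

Two of our tools are discrete versions of classical facts about splines: the Budan–Fourier count of zeros [3], and exponential decay across knots [4]. We prove the versions that we need, the second by the hole-filling method [20].

## 2 Setup and preliminaries

### 2.1 Trend filtering and its dual

Put $r=k+1\ge2$ and $p=n-r$. The letters $c,C$ denote positive constants that depend only on $k$ and may change between occurrences. In asymptotic statements, $n$ is large in terms of $k$.

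Write $\Delta v_i=v_{i+1}-v_i$, and let $D\in\mathbb Z^{p\times n}$ be the matrix of $\Delta^r$. The trend filtering estimate is
$$\theta(\lambda)=\arg\min_{\theta\in\mathbb R^n}\ \tfrac12\|y-\theta\|_2^2+\lambda\|D\theta\|_1 .$$

We extend vectors in $\mathbb R^p$ by zero to all of $\mathbb Z$. Then $DD^T$ is the restriction to $[p]=\{1,\dots,p\}$ of the operator
$$(Qv)_i=(-1)^r\Delta^{2r}v_{i-r}=\sum_{|j|\le r}(-1)^jq_jv_{i+j},\qquad q_j=\binom{2r}{r+j}.$$
We have $\|Qv\|_\infty\le4^r\|v\|_\infty$. A vector $v$ supported on $[p]$ is recovered from $\Delta^rv$ by $r$ summations, each of norm at most $n$. Hence
$$\langle v,Qv\rangle=\|\Delta^rv\|_2^2\ge n^{-2r}\|v\|_2^2. \tag{1}$$

Let $z=Dy$. The optimality conditions say that $\theta=y-D^Tu$, where $u=u(\lambda)\in\mathbb R^p$ is the unique vector satisfying, on $[p]$,
$$s=z-Qu,\qquad |u_i|\le\lambda,\qquad u_i=\lambda\operatorname{sign}(s_i)\ \text{ if }s_i\ne0. \tag{2}$$
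Here $s=D\theta$, so the knots are the coordinates with $s_i\neq0$. The paths $u$ and $\theta$ are continuous and have the same linear pieces.

### 2.2 Patterns and events

**Definition 1 (Pattern and event).** The *pattern* at $\lambda>0$ is $\operatorname{sign}s(\lambda)\in\{-1,0,1\}^p$. An *event* is a value $\lambda>0$ at which the pattern is not locally constant.

**Lemma 1.** Each pattern occupies an interval, on which $u$ is affine with $\|u'\|_\infty\le n^C$. No event exceeds $n^C\|y\|_\infty$. If $y\in\mathbb Z^n$, every event is a fraction with denominator at most $2^{Cn}$.

*Proof.* For a fixed pattern, (2) is a system of linear equations and inequalities in $(u,\lambda)$, so its solution set is convex. The equations determine $u$ through a principal submatrix of $Q$. This submatrix has determinant at most $4^{rn}$, and its inverse has norm at most $n^{2r}$ by (1). Also $s=0$ once $\lambda\ge\|(DD^T)^{-1}z\|_\infty$.

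At an event, some $s_i$ vanishes that is nonzero on an adjacent interval. On that interval $s_i=(\alpha+\beta\lambda)/d$, where $d\le4^{rn}$ is the determinant, $\alpha,\beta$ are integers and $0<|\beta|\le n^Cd$. ∎

In particular, $K(y)$ is at most one more than the number of events.

## 3 Bounding the Number of Pieces

### 3.1 Cells and windows

In this section $y\in\mathbb Z^n$. We repeatedly subdivide the $\lambda$-axis so that $u'$ becomes closer to constant on each part.

**Definition 2 (Cell).** A *cell* is an open interval $J\subset(0,\infty)$ of length $|J|\le1$ on which no $u_i$ meets both bounds $\lambda$ and $-\lambda$. Its *oscillation* is
$$\eta(J)=\sup\|u'(\lambda_1)-u'(\lambda_2)\|_\infty,$$
where $\lambda_1,\lambda_2$ range over the points of $J$ that are not events.

Relative to a cell, an integer $i$ is

- *pinned* if $i\notin[p]$, or if $s_i\ne0$ throughout $J$;
- *free* if $i\in[p]$ and $s_i=0$ throughout $J$;
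- *soft* otherwise.

For pinned or soft $i\in[p]$, let $e_i$ be the sign of $s_i$ where it is nonzero. Put $e_i=0$ outside $[p]$.

For $i\in[p]$ and $1\le t\le n$, the *window* $W=W(i,t)$ of radius $t$ runs from the $t$-th pinned integer left of $i$ to the $t$-th pinned integer right of $i$. It contains at most $2t+1$ pinned integers and at most $3n$ integers in all. Let $W^+$ be $W$ extended by $r$ integers on each side.

**Definition 3 (Homogeneous window).** A window $W$ is *homogeneous* if for every real $\lambda$ there is $x\in\mathbb R^{W^+}$ with
$$x_j=e_j\lambda\quad(j\in W\text{ pinned or soft}),\qquad (Qx)_j=z_j\quad(j\in W\text{ free or soft}). \tag{3}$$

A soft coordinate contributes two equations, so (3) is usually overdetermined. When it is solvable, subtracting $x$ from $u$ removes both $z$ and $\lambda$ from the conditions at the soft coordinates.

### 3.2 Analysis of the subdivision

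The proofs for this subsection are in Appendix A. The first lemma says that influence decays exponentially in the number of pinned coordinates crossed, however they are spaced.

**Lemma 2.** Let $v$ be supported on $[p]$. Suppose that $v$ vanishes at the pinned integers of $W(i,t)$, and that $v_j(Qv)_j=0$ for all $j\in W(i,t)$. Then
$$|v_i|+|(Qv)_i|\le n^Ce^{-ct}\|v\|_\infty .$$

A window may contain many soft coordinates. Nevertheless, a homogeneous window has few patterns.

**Lemma 3.** If $W$ is homogeneous, the patterns occurring on $J$ have at most $n^C$ distinct restrictions to $W$.

Integrality gives two sufficient conditions for homogeneity.

**Lemma 4.** There is a constant $C_0$ such that, with $H=n^{C_0t}$, every window of radius $t$ is homogeneous in each of the following cases:

(a) $J$ has distance at least $2H|J|$ from every fraction with denominator at most $H$;

(b) $\eta(J)\le1/(4H)$.

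Conversely, homogeneity lets us reduce the oscillation with few cuts.

**Lemma 5.** If every window of radius $t$ is homogeneous, then $J$ can be cut at no more than $n^C$ points so that each resulting cell $J'$ satisfies $\eta(J')\le n^Ce^{-ct}\eta(J)$.

We start with Lemma 4(a), and then alternate between Lemma 5 and Lemma 4(b). Each round multiplies $\log(1/\eta)$ by $1+\Omega(1/\log n)$. After $O(\log^2n)$ rounds, one homogeneous window covers all coordinates.

**Theorem 1.** If $y\in\mathbb Z^n$ and $\|y\|_\infty\le B$, where $B\ge1$, then the number of events and $K(y)$ are at most $B\cdot n^{C\log^2n}$.

## 4 Responses with Many Pieces

We now prescribe the roles of the coordinates. A *layout* partitions $[p]$ into pinned, free and soft sets $\mathcal P,\mathcal F,\mathcal S$, with the first $r-1$ and the last $r$ coordinates in $\mathcal P$. Put $\mathcal U=\mathcal F\cup\mathcal S$.

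A *solution* for a *load* $f\in\mathbb R^{\mathcal U}$ is a sequence $v$ that vanishes on $\mathcal P$, equals some constant $\tau$ outside $[p]$, and satisfies, with $g=f+Qv$,
$$g_i=0\quad(i\in\mathcal F),\qquad v_i\ge0,\ \ g_i\ge0,\ \ v_ig_i=0\quad(i\in\mathcal S).$$
Different solutions may have different values of $\tau$. Two solutions are *opposed* if, at some $i\in\mathcal S$, one has $v_i>0$ and the other has $g_i>0$.

**Lemma 6.** Suppose that an integer load $f$ has $N$ pairwise opposed solutions with $\|v\|_\infty\le\Lambda$, where $\Lambda$ is a positive integer. Then some $y\in\mathbb Z^n$ with $\|y\|_\infty\le Cn^r(\Lambda+\|f\|_\infty)$ has $K(y)\ge N$.

*Proof.* Let $w$ equal $2\Lambda$ outside $[p]$, $\Lambda$ on $\mathcal F$, and $0$ elsewhere. Put $z=f-Qw$ on $\mathcal U$ and $z=4^r\Lambda-Qw$ on $\mathcal P$. Summing $r$ times gives an integer vector $y$ of the stated size with $Dy=z$.

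For a solution $v$, take $\lambda=2\Lambda+\tau$ and $u=\lambda-w-v$. Then $u$ vanishes outside $[p]$. On $[p]$ we have $0\le w+v\le2\Lambda\le2\lambda$, so $|u_i|\le\lambda$. Since $Q$ annihilates constants, $s=g$ on $\mathcal U$ and $s=4^r\Lambda+Qv\ge0$ on $\mathcal P$. Hence (2) holds.

Two opposed solutions cannot lie on one linear piece, because their midpoint would have $s_i>0$ and $u_i<\lambda$. ∎

Our layouts consist of *blocks* of consecutive unpinned coordinates. The first block starts at coordinate $r$, and consecutive blocks are separated by *gaps* of exactly $r-1$ pinned coordinates. All coordinates after the last block are pinned.

The only entry of $Q$ that crosses a gap is $(-1)^r$, between the two coordinates that flank it. We call their values $(X,Y)$ the *state* of the gap. We construct solutions from right to left, starting with the state $(0,0)$ after the last block. The state before the first block then specifies $\tau=X$.

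### 4.1 An exponential lower bound

A *switch* is a block of three coordinates that are free, soft and free, in this order. Number them $1,2,3$, with right state $(v_3,Y)$ and left state $(X,v_1)$. The equations are
$$\begin{aligned}
0&=f_1+(-1)^rX+q_0v_1-q_1v_2+q_2v_3,\\
g_2&=f_2-q_1v_1+q_0v_2-q_1v_3,\\
0&=f_3+q_2v_1-q_1v_2+q_0v_3+(-1)^rY .
\end{aligned}$$
Eliminating $v_1$ from the last two gives
$$g_2+\kappa v_2=R,\qquad R=f_2-q_1v_3+\frac{q_1}{q_2}\big(f_3+q_0v_3+(-1)^rY\big), \tag{4}$$
where $\kappa=q_1^2/q_2-q_0$. We have $\kappa>0$, since
$$\frac{q_1}{q_0}=\frac r{r+1}>\frac{r-1}{r+2}=\frac{q_2}{q_1}.$$
If $R>0$, both $(v_2,g_2)=(0,R)$ and $(v_2,g_2)=(R/\kappa,0)$ are allowed. Each determines $v_1$ and then $X$. So the right state has two opposed continuations, each of size at most $C$ times the size of that state and the loads.

**Theorem 2.** If $m\ge1$ and $m(k+3)+2(k+1)\le n$, then some $y\in\mathbb Z^n$ with $\|y\|_\infty\le n^{k+1}C^m$ has $K(y)\ge2^m$.

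*Proof.* A layout of $m$ switches needs $p\ge m(r+2)+r$, which is the hypothesis. Let $\Gamma$ be a large integer constant. Put load $\Gamma^j$ on the soft coordinate of the $j$-th switch from the right, and no other load.

By induction, every state entering switch $j$ has size at most $C'\Gamma^{j-1}$, with $C'$ independent of $\Gamma$. Indeed, for large $\Gamma$ such a state has size at most $\Gamma^j$ and gives $R\ge\Gamma^j/2$. Both continuations therefore exist and have size at most $C'\Gamma^j$. We obtain $2^m$ pairwise opposed solutions, and Lemma 6 applies. ∎

**Example.** For $k=1$ and $f_3=0$, equation (4) reads $g_2+10v_2=f_2+20v_3+4Y$. Take two switches, with load $400$ on the left and $10$ on the right. The right switch produces the states $(0,0)$ and $(-20,4)$. The left switch continues them as follows.

| $\tau$ | $0$ | $-676$ | $-708$ | $-800$ |
|---|---|---|---|---|
| Knot in the left switch | yes | yes | no | no |
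| Knot in the right switch | yes | no | no | yes |

### 4.2 Small integer responses

The loads in Theorem 2 have exponentially different sizes. To avoid this, we separate the switches by free blocks of prime length. Adding $Qv^\circ$ to a load, with $v^\circ$ supported on $\mathcal F$, only translates its solutions. The prime lengths ensure that such an addition can bring the load extremely close to a small integer vector. The details are in Appendix A.7.

**Theorem 3.** Some $y\in\mathbb Z^n$ with $\|y\|_\infty\le n^C$ has $K(y)\ge n^{c\log n}$.

Taking $m=\lfloor c\log B\rfloor$ in Theorem 2 and combining the three theorems gives the following.

**Corollary 1.** For $n^C\le B\le2^n$,
$$c(\log B+\log^2n)\ \le\max_{y\in\mathbb Z^n,\ \|y\|_\infty\le B}\log K(y)\ \le\ \log B+C\log^3n .$$

## 5 Applications

### 5.1 Path computation and tuning

By Theorem 2, any algorithm that visits every piece takes exponential time in the worst case. This includes the dual path algorithm. By Theorem 3, it takes superpolynomial time even when the responses are written in unary.

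On the other hand, the exact path for integer data can be computed in time $B\cdot n^{O(\log^2n)}\cdot\operatorname{poly}(\log 2B)$. By Lemma 1, distinct events are at least $2^{-Cn}$ apart. From zero or from the latest event, advance by half this distance and solve the dual quadratic program exactly, which takes polynomial time [10]. Its pattern and (2) give the next event.

Squared validation error and Mallows' $C_p$ are quadratic in $\lambda$ between events. They can therefore be minimized exactly over $\lambda$ within the same time.

### 5.2 ReLU networks with weight decay

Consider networks $F(x)=\alpha+\beta x+\sum_ja_j(w_jx+b_j)_+$ of width at least $n-2$, trained to minimize
$$\tfrac12\sum_{i=1}^n(y_i-F(i))^2+\tfrac\lambda2\sum_j(a_j^2+w_j^2).$$
The optimal fitted values are those of trend filtering with $k=1$ [14, 15]. Indeed, for $\theta_i=F(i)$,
$$\tfrac12\sum_j(a_j^2+w_j^2)\ge\sum_j|a_jw_j|\ge\|D\theta\|_1,$$
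and equality holds for the linear interpolant with balanced weights. Thus Theorems 1–3 describe the fitted values of globally optimal networks as the weight decay varies. In particular, this path can have $2^{\lfloor n/4\rfloor-1}$ pieces.

## 6 Conclusions

The linear bound for the fused lasso has no polynomial analogue at any higher order of trend filtering. The worst-case path is exponential for real responses and quasi-polynomial for polynomially bounded integer responses. In the latter case, the logarithm of the number of pieces lies between $\Omega(\log^2n)$ and $O(\log^3n)$, and we have not determined its exact order.

# Appendix

## A Proofs

### A.1 A discrete Rolle lemma

For a finite sequence $v$, let $\operatorname{alt}(v)$ be the largest number of sign changes obtainable by assigning signs to its zeros.

**Lemma 7.** Let $v$ be defined on an integer interval, and let $d\le\operatorname{alt}(v)$. There are $\operatorname{alt}(v)-d+1$ increasing indices at which $\Delta^dv$ alternates weakly in sign. They can be chosen so that $\Delta^dv_i=0$ at a chosen index $i$ only if $v$ vanishes on $[i,i+d]$.

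*Proof.* The case $d=0$ is the definition. Let $i<i'$ be consecutive chosen indices for $f=\Delta^dv$, say with $f_i\le0\le f_{i'}$. If $\Delta f$ is positive somewhere in $[i,i')$, choose such an index.

Otherwise $f$ is nonincreasing on $[i,i']$, so it vanishes there. By induction $v$ vanishes on $[i,i+d]$, and $f_{i+1}=0$ gives $v_{i+d+1}=0$. In this case choose $i$. ∎

Suppose that $v$ has at least $r+1$ zeros in an interval $I$. For $d<r$, Lemma 7 shows that $\Delta^dv$ takes a nonnegative and a nonpositive value there. Hence $\|\Delta^dv\|_\infty\le\|\Delta^{d+1}v\|_1$ on $I$, and
$$\|\Delta^dv\|_{2,I}\le|I|^{r-d}\|\Delta^rv\|_{2,I}. \tag{5}$$
These norms include only the differences whose entries all lie in $I$.

### A.2 Proof of Lemma 2

We may assume $t\ge3r$. For $1\le h\le t/(3r)$, put $A_h=W(i,3rh)$ and $E_h=\|\Delta^rv\|_{2,A_h}^2$. The interval $A_{h+1}$ consists of $A_h$ and two closed intervals, called shells, each sharing an endpoint with $A_h$. Each shell contains at least $3r+1$ zeros of $v$.

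Choose a cutoff $\chi$ that is $1$ within distance $r$ of $A_h$, and is $0$ within distance $r$ of the endpoints of $A_{h+1}$ and beyond them. By rescaling a fixed smooth step function, we can ensure $|\Delta^d\chi|\le C|I|^{-d}$ on each shell $I$, for $d\le r$. The hypothesis gives
$$0=\langle\chi v,Qv\rangle=\sum_j\Delta^r(\chi v)_j\,\Delta^rv_j .$$

The terms with $\chi\equiv1$ on $[j,j+r]$ sum to at least $E_h$. Those with $\chi\equiv0$ vanish. For every other term, $[j,j+r]$ lies in a shell $I$. The Leibniz formula
$$\Delta^r(\chi v)_j=\sum_{d=0}^r\binom rd\Delta^dv_j\,\Delta^{r-d}\chi_{j+d}$$
and (5) give $\|\Delta^r(\chi v)\|_{2,I}\le C\|\Delta^rv\|_{2,I}$. By Cauchy–Schwarz, $E_h\le C(E_{h+1}-E_h)$, that is, $E_h\le\frac C{C+1}E_{h+1}$.

Every $E_h$ is at most $4^rn\|v\|_\infty^2$, so $E_1\le Cne^{-ct}\|v\|_\infty^2$. Now apply (5) with $d=0$ on $A_1$, which contains $[i-r,i+r]$. ∎

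### A.3 Proof of Lemma 3

For $\lambda\in J$, take $x$ as in (3), and put $v=u(\lambda)-x$ on $W^+$ and $g=-Qv$ on $W$. Then $v_j=0$ at pinned $j\in W$, and $g_j=0$ at free $j\in W$. At soft $j\in W$,
$$g_j=s_j,\qquad e_jg_j\ge0,\qquad e_jv_j\le0,\qquad v_jg_j=0. \tag{6}$$
In particular, $v_jg_j=0$ throughout $W$. Call $j\in W$ *loaded* if $g_j\ne0$, and call every other index of $W^+$ unloaded. The loaded set determines the pattern on $W$, so it suffices to describe that set with $O(\log n)$ bits.

**Case 1: $v$ has no $2r+1$ consecutive zeros.** Let $N$ be the number of loaded indices, and put
$$\pi_j=(-1)^{\#\{\text{loaded indices smaller than }j\}}.$$
Let $\tilde v$ be the sequence $\pi_jv_j$ restricted to unloaded indices. Choose signs $\phi_j$ for $\tilde v$ with $\operatorname{alt}(\tilde v)$ changes. Extend them from right to left by $\phi_j=\phi_{j+1}$ at loaded $j$.

Since $v$ vanishes at loaded indices, $\pi\phi$ is an admissible assignment of signs to $v$. It changes once after each loaded index and once at each change of $\phi$. Hence
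$$\operatorname{alt}(v)\ge N+\operatorname{alt}(\tilde v).$$

On loaded indices put $\gamma_j=\operatorname{sign}(\pi_jg_j)$, and let $A$ be the number of changes of $\gamma$. A change occurs exactly when two successive nonzero values of $g$ have equal signs. So the longest strictly alternating subsequence of $g$ has length $N-A$. Lemma 7 with $d=2r$ gives $N-A\ge\operatorname{alt}(v)-2r+1$; this is trivial when $\operatorname{alt}(v)<2r$. Therefore
$$A+\operatorname{alt}(\tilde v)\le2r-1 .$$

In particular, the set $Z$ of unloaded zeros of $v$ has at most $2r$ elements. Extend $\gamma$ to $W$ without adding changes. Then $Z,\phi,\gamma$ together take $O(\log n)$ bits.

We recover the loaded set from these and $O(1)$ further bits. A pinned index is loaded exactly when it is not in $Z$. Free indices, and soft indices in $Z$, are unloaded. Let $j_1<\dots<j_m$ be the remaining soft indices. For each such $j$, (6) gives
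$$(\pi_j,\pi_{j+1})=\begin{cases}(e_j\gamma_j,\,-e_j\gamma_j)&\text{if $j$ is loaded},\\(-e_j\phi_j,\,-e_j\phi_j)&\text{otherwise}.\end{cases}$$
Thus $\pi_j$ is known if $\phi_j\gamma_j=-1$, and $\pi_{j+1}$ is known if $\phi_j\gamma_j=1$.

The product of $\pi$ at $j_h+1$ and at $j_{h+1}$ is also known, because we know which indices between $j_h$ and $j_{h+1}$ are loaded. Both factors are therefore known, unless $\phi\gamma$ is $-1$ at $j_h$ and $1$ at $j_{h+1}$. This happens for at most $4r$ values of $h$.

Record one bit for each such $h$, and the values of $\pi$ at $j_1$ and $j_m+1$. We then know $\pi_j$ and $\pi_{j+1}$ at every remaining soft index $j$, and $j$ is loaded exactly when they differ.

**Case 2: $v$ has $2r+1$ consecutive zeros.** Suppose that two distinct maximal intervals of zeros have length at least $r$. Let $f$ agree with $v$ between them and vanish elsewhere. The support of $f$ lies in $W$, and $Qf=Qv$ on it. Hence $\|\Delta^rf\|_2^2=\langle f,Qf\rangle=0$, so $f=0$, a contradiction.

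There is thus just one such interval $[a,b]$. Record its endpoints. We have $g=0$ on $[a+r,b-r]$. Case 1 applies separately to the parts of $W$ with $j\le a+r-1$ and with $j\ge b-r+1$, if they are nonempty, because their extensions have no $2r+1$ consecutive zeros. ∎

### A.4 Proof of Lemma 4

Write $\eta=\eta(J)$, and let $j$ be soft. The function $u_j-e_j\lambda$ vanishes on an open subinterval of $J$, so its slope is at most $\eta$ in absolute value throughout $J$. The nonnegative function $e_js_j$ vanishes at an interior point of $J$. Its slope thus takes both a nonpositive and a nonnegative value, and is at most $4^r\eta$ in absolute value. Consequently, on $J$,
$$|u_j-e_j\lambda|,\ |s_j|\le4^r\eta|J|. \tag{7}$$

Define
$$G_j(m)=(-1)^r\binom{m-j+r-1}{2r-1}\quad(m\ge j+r),\qquad G_j(m)=0\quad(m<j+r).$$
Then $QG_j$ is the unit vector at $j$. Every $x$ on $W^+$ equals $\sum_{j\in W}(Qx)_jG_j$ plus a polynomial of degree less than $2r$.

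Let $\Phi$ be the matrix with rows indexed by the pinned and soft integers of $W$. Its columns are the $2r$ monomials of degree less than $2r$, and the $G_j$ for pinned $j\in W$. On the same rows define the integer vector
$$\zeta=\sum_{j\in W\text{ not pinned}}z_jG_j .$$
System (3) is solvable exactly when $\lambda e-\zeta$ lies in the range of $\Phi$. Applying the same representation to $u(\lambda)$ and using (7) shows that, for $\lambda\in J$, the vector $\lambda e-\zeta$ is within sup-norm distance $n^C\eta|J|$ of this range.

The matrix $\Phi$ has at most $2r+2t+1$ columns, and its entries are integers of size at most $n^C$. By Cramer's rule, its left kernel is spanned by integer vectors $h$ with $\|h\|_1\le n^{Ct}$. If $W$ is not homogeneous, one of them gives an integer pair $(\alpha,\beta)=(h^T\zeta,h^Te)\ne(0,0)$. Since $\eta\le n^C$, a sufficiently large $C_0$ ensures
$$|\beta|\le H,\qquad |\beta\lambda-\alpha|\le H\min(1,\eta)|J|\quad(\lambda\in J). \tag{8}$$

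In case (a), $\beta\ne0$ would put $\alpha/\beta$ within $H|J|$ of $J$. So $\beta=0$. The distance from $J$ to the integers is at most $1/2$, so $H|J|\le1/4$, and (8) gives $\alpha=0$.

In case (b), letting $\lambda$ approach both endpoints of $J$ in (8) gives $|\beta|\le2H\eta\le1/2$. Again $\beta=0$, and then $|\alpha|\le1/4$, so $\alpha=0$. Both cases contradict $(\alpha,\beta)\neq(0,0)$. ∎

### A.5 Proof of Lemma 5

Let $M=n^C$ be the bound of Lemma 3. Let $\delta=n^Ce^{-ct}\eta(J)$, with the constants of Lemma 2.

Call an event *sharp* if, for some $i$, the function $s_i$ vanishes there and has a one-sided slope larger than $\delta$ in absolute value. Label the event by such an $i$ and by the restriction $\sigma$ to $W(i,t)$ of the pattern on that side.

Suppose that two sharp events $\lambda_1\ne\lambda_2$ in $J$ have the same label. Let $u'$ and $s'$ be the slopes on the chosen side of $\lambda_1$, and put
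$$v=\frac{u(\lambda_2)-u(\lambda_1)}{\lambda_2-\lambda_1}-u' .$$
The difference quotient is an average of slopes on $J$, so $\|v\|_\infty\le\eta(J)$. By continuity, the equations prescribed by $\sigma$ hold at both events. Hence $v_j=0$ where $\sigma_j\ne0$, and $(Qv)_j=0$ where $\sigma_j=0$.

Lemma 2 now gives $|(Qv)_i|\le\delta$. But $s_i$ vanishes at both events, so $(Qv)_i=s_i'$, a contradiction. There are therefore at most $pM$ sharp events. Cut $J$ at all of them.

At any other event, let $f$ be the jump of $u'$. If $s_j\ne0$ there, then $f_j=0$. If $s_j=0$, then $|(Qf)_j|\le2\delta$. By (1),
$$n^{-2r}\|f\|_2^2\le\langle f,Qf\rangle\le2\delta\sqrt n\,\|f\|_2 ,$$
so $\|f\|_\infty\le n^C\delta$.

Finally, fix $i$. By Lemma 2, two slopes $u'$ with the same pattern on $W(i,t)$ differ by at most $\delta$ in coordinate $i$. So the values of $u_i'$ lie in $M$ sets of diameter at most $\delta$. Between sharp events, $u_i'$ moves by jumps of at most $n^C\delta$. Its oscillation there is at most $M(1+n^C)\delta$. ∎

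### A.6 Proof of Theorem 1

Choose $t_0=O(\log n)$ so that the factor in Lemma 5 satisfies
$$n^Ce^{-ct}\le e^{-ct/2}\le1/n\qquad(t\ge t_0).$$
Put $H=n^{C_0t_0}=n^{O(\log n)}$.

**Initial cells.** All events lie in $[0,\lceil n^CB\rceil]$. Cut this interval at its $O(n^CBH^2)$ fractions with denominator at most $H$. By Lemma 1, an event that is not one of these fractions has distance at least $2^{-Cn}/H$ from all of them.

Between consecutive fractions, discard the two open end intervals of that length. Divide the rest at distances from the nearer fraction that grow by the factor $1+1/(2H)$, stopping at the midpoint. This takes $O(Hn)$ intervals per pair of fractions, and $B\cdot n^{O(\log n)}$ intervals in total.

Each interval $J$, and every subinterval of it, satisfies the distance condition in Lemma 4(a) for $t=t_0$. It is also a cell. Indeed, $\inf J\ge2H|J|$, whereas each $u_i$ varies by at most $n^C|J|$ on $J$, so it cannot meet both bounds.

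**Refinement.** We maintain a number $x$ such that every current cell has $\eta\le e^{-x}$. Initially $x=-C\log n$, by Lemma 1. In each round set
$$t=\min\left\{n,\ \max\left\{t_0,\ \left\lfloor\frac{x-\log4}{C_0\log n}\right\rfloor\right\}\right\}.$$
By Lemma 4, all windows of radius $t$ are homogeneous. If $t<n$, apply Lemma 5 to every cell and increase $x$ by $ct/2\ge\log n$.

After $O(1)$ rounds, $x\ge\log n$. From then on, $t=\Omega(x/\log n)$ as long as $t<n$, so each round multiplies $x$ by $1+\Omega(1/\log n)$. We reach $t=n$ after $O(\log^2n)$ rounds.

A window of radius $n$ contains $[p]$. By Lemmas 1 and 3, each final cell contains at most $n^C$ patterns and at most $2n^C$ events. Each round multiplied the number of cells by at most $n^C$. Counting the cut points as well gives at most $B\cdot n^{O(\log^2n)}$ events. ∎

### A.7 Proof of Theorem 3

We use the flatness theorem in the following form [8]. If a convex body $\mathcal K\subset\mathbb R^d$ contains no integer point, then some nonzero $h\in\mathbb Z^d$ satisfies
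$$\max_{x\in\mathcal K}h^Tx-\min_{x\in\mathcal K}h^Tx\le O(d^2),$$
with an absolute implied constant.

A *run* is a block of $\ell$ free coordinates, where $\ell\in[\sqrt n,2\sqrt n]$ is prime. We measure states in the norm
$$\|(X,Y)\|_*=|X|+|Y|+\sqrt n\,|X+(-1)^rY| .$$
The next two lemmas show that a run changes this norm by only a constant factor, while the smallest nonzero integer solution across $t$ suitable runs is much larger than $C^t$.

**Lemma 8.** For any load $f$ on a run, every right state $\omega$ has a continuation whose left state has norm at most $C\|\omega\|_*+n^C\|f\|_\infty$. Its values are at most $n^C(\|\omega\|_*+\|f\|_\infty)$ in absolute value. With zero load, either state determines the solution on the run and the other state.

*Proof.* Number the coordinates $1,\dots,\ell$, and put $P(x)=x(x+1)\cdots(x+r-2)$. With zero load, the solutions on $[1-r,\ell+r]$ are the polynomials of degree less than $2r$ that vanish on both gaps. These are
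$$v(x)=P(x)P(\ell+1-x)L(x),\qquad L\text{ affine}. \tag{9}$$
The right state is
$$X=(r-1)!\,P(\ell)L(\ell),\qquad Y=(-1)^{r-1}(r-1)!\,P(\ell+r)L(\ell+r).$$
Since $P(\ell+r)/P(\ell)=1+O(1/\ell)$,
$$X+(-1)^rY=-r!\,P(\ell+r)L'+O(|X|/\ell).$$
So the norm of the right state is within constant factors of $\ell^{r-1}(|L(\ell)|+\ell|L'|)$. By symmetry, the norm of the left state is within constant factors of $\ell^{r-1}(|L(1)|+\ell|L'|)$. These two expressions are comparable, which proves the claims for zero load.

For a general load, first solve the equations with $v(1-r)=v(\ell+r)=0$. By (1), this solution has size at most $n^C\|f\|_\infty$. Then add a solution of the form (9) to obtain the required right state. ∎

**Lemma 9.** Let $t\ge4$ and $M\ge1$ satisfy $\log_2M\le n^{0.3}$ and $(2M+1)^2<n^{t/40}$. The lengths of $t$ consecutive runs can be chosen so that every integer solution with zero load that is bounded by $M$ on these runs is zero.

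*Proof.* There are at least $n^{0.4}$ admissible primes. Choose the lengths independently and uniformly among them.

For an integer solution, the polynomial (9) has integer coefficients after multiplication by $(2r-1)!$. It vanishes at $\ell+1$, and $\ell>2r$ is prime. Hence $\ell$ divides $v(1)$, which is the entry $Y$ of the left state. Also, if $v(1)=0$ and $L\not\equiv0$, then $v(\ell+r)\ne0$. Thus a nonzero solution cannot have $Y=0$ at two successive gaps.

Fix a nonzero integer state for the gap after the first run. Reveal the remaining $t-1$ lengths in order, each of which determines the next state. Whenever the current $Y$ is a nonzero integer with $|Y|\le M$, the next length divides it with probability at most
$$(\log_2M)/n^{0.4}\le n^{-0.1}.$$
The solution therefore stays integral and bounded by $M$ with probability at most $n^{-0.1\lfloor(t-1)/2\rfloor}\le n^{-t/40}$. A union bound over at most $(2M+1)^2$ initial states shows that some choice of lengths excludes them all. The zero state gives only the zero solution. ∎

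*Proof of Theorem 3.*

**Layout.** From left to right, stage $j=1,\dots,m$ consists of a switch followed by $t_j$ runs. Let $\Gamma$ be a large constant, and put $\Gamma'=80(2\Gamma+9)$. Starting with $x_1=0$, define
$$t_j=\left\lceil\Gamma'\left(1+\frac{x_j}{\log n}\right)\right\rceil,\qquad x_{j+1}=x_j+\Gamma(t_j+\log n),\qquad \varepsilon_j=e^{-x_j}.$$
Then $x_{j+1}+\log^2n\le(1+C/\log n)(x_j+\log^2n)$. So for $m=\lfloor c\log^2n\rfloor$ with $c$ small, we have $x_{m+1}\le n^{1/5}$. There are at most $n^{1/4}$ runs in total, and the layout fits in $[p]$.

Put $M_j=n^3/\varepsilon_{j+1}$. For large $n$, we have $\log_2M_j\le n^{0.3}$ and
$$2\log(2M_j+1)\le(2\Gamma+8)\log n+2x_j+2\Gamma t_j<\frac{t_j\log n}{40}.$$
Choose the run lengths of stage $j$ by Lemma 9 with $M=M_j$.

**Real loads.** Let $f^*$ equal $\varepsilon_j$ at the soft coordinate of stage $j$, and zero elsewhere. Call $\xi\in\mathbb R^{\mathcal U}$ *small* if $|\xi_i|\le\varepsilon_{j+1}$ for every $i$ in stage $j$ and every $j$. We claim that for small $\xi$, the load $f^*+\xi$ has $2^m$ pairwise opposed solutions of size at most $n^C$.

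Work from right to left, maintaining that each state entering stage $j$ has norm at most $n\varepsilon_{j+1}$. This holds for the initial state $(0,0)$. By Lemma 8, after the $t_j$ runs the norm is at most
$$n^CC^{t_j}\varepsilon_{j+1}\le\varepsilon_j/n,$$
provided that $\Gamma$ is large in terms of the constants of that lemma. So $R\ge\varepsilon_j/2$ in (4), and the switch has two opposed continuations. Their values are $O(\varepsilon_j)$. Their left states have norm $O(\sqrt n\,\varepsilon_j)\le n\varepsilon_j$, which completes the induction. Lemma 8 also bounds the values inside the runs, so the claim holds.

**An integer load.** Consider the convex body
$$\mathcal K=\big\{f^*+\xi+(Qv^\circ)|_{\mathcal U}\ :\ \xi\text{ small},\ v^\circ\text{ supported on }\mathcal F,\ \|v^\circ\|_\infty\le n^3\big\}.$$
Suppose that it contains no integer point. By the flatness theorem and the symmetry of $Q$, there is a nonzero integer vector $h$, supported on $\mathcal U$, with
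$$2n^3\sum_{i\in\mathcal F}|(Qh)_i|+2\sum_{j=1}^m\varepsilon_{j+1}\sum_{i\text{ in stage }j}|h_i|\le n^3 .$$
As $Qh$ is integral, it vanishes on $\mathcal F$. Also $|h_i|\le M_j$ on stage $j$. By Lemmas 8 and 9, $h$ vanishes on every run, and both states of every run are zero.

In each switch we therefore have $X=Y=h_3=0$; for the first switch, $X=h_0=0$. The equations at its two free coordinates become
$$q_0h_1=q_1h_2=q_2h_1 .$$
Since $q_0\ne q_2$, we get $h_1=h_2=0$. Thus $h=0$, a contradiction.

Hence $\mathcal K$ contains an integer load $f=f^*+\xi+(Qv^\circ)|_{\mathcal U}$, and $\|f\|_\infty\le Cn^3$. Subtracting $v^\circ$ from the solutions for $f^*+\xi$ gives solutions for $f$, with the same values of $v$ and $g$ at all soft coordinates. They are pairwise opposed and have size at most $n^C$. Lemma 6 gives $y\in\mathbb Z^n$ with $\|y\|_\infty\le n^C$ and $K(y)\ge2^m=n^{\Omega(\log n)}$. ∎
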